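# Exact Limits of Semiglobal Fault/Disturbance Compensation for Fully Actuated Systems with Time-Invariant Lipschitz Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the limits of compensation for fully actuated systems in which an arbitrary fault enters the actuators and, through a matrix of full column rank, the sensors. The nonlinearity is known, time-invariant and globally Lipschitz, and a bound on the initial state is available. First, a decaying probing reference and a reset observer are constructed, together with a matching lower bound. For every class of nonlinearities that has a common Lipschitz constant and is closed under translation, rescaling and limits, the supremum of the guaranteed decay rates equals that of its linear members. Then, two exact criteria are derived for a constant fault gain. The admissible Lipschitz constants are those below a real stability radius of the invariant zeros. With as many faults as sensors, a compact set of local zero polynomials guarantees compensation, whatever the Lipschitz constant, if and only if its convex hull is Hurwitz. Finally, an example shows that the radius can exceed, by any factor, the threshold for observers that converge under every input and for controllers that work from every initial state.

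## 1 Introduction

A fault that acts on an actuator can conceal its effect by also corrupting a sensor. For linear plants, the resulting limits on estimation are set by the invariant zeros [2,3]. For nonlinear plants, designs usually come with sufficient conditions only, so their failure does not show that compensation is impossible.

The fully actuated system (FAS) approach [4] cancels the nonlinearity through the input and has been applied to fault-tolerant control [5]. Ren, Duan, Li and Kong [1] treat a Lipschitz FAS with the same fault in the actuators and the sensors. They obtain global exponential estimation and compensation when a linear matrix inequality (LMI) involving the Lipschitz constant is feasible.

Several lines of work bear on how far this result can be improved. The Lipschitz observer condition of [6] has been relaxed by parameter-varying reformulations [7] and by injecting reconstructed nonlinear outputs [8]. These observers do not select the input. The schemes in [9,10] do select it, but require inputs that distinguish states. For time-invariant feedback started at its equilibrium, every motion with zero input and zero output must converge [11, Theorem 2.5]. Separately, dither is known to narrow the sector of a nonlinearity [12,13], and [14] designs open-loop inputs that make particular systems contract.

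This paper finds the exact limit over all deterministic causal controllers, for known time-invariant Lipschitz nonlinearities and a known bound on the initial state. The contributions are as follows.

1. For classes with a common Lipschitz constant that are closed under translation, rescaling and limits, linear nonlinearities are the worst case (Theorems 1 and 2). The fault gain may depend on the output and range over a compact convex set.
2. For a constant fault gain, the Lipschitz threshold is a real stability radius (Corollary 1). With as many faults as sensors, there is also an exact test on the characteristic polynomials of the linearized zero dynamics (Theorem 3).
3. The threshold can be arbitrarily many times larger than that of [1], of any observer valid for all inputs, and of any globally convergent controller (Theorem 4). Neither the initial bound nor time invariance can be dropped.

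Averaging a nonlinearity with a fast signal is the idea of [12], and the lower bound uses the familiar invisible-fault argument [2,3]. The new step is to show that full actuation can make every member of such a class act like a linear member of the same class, even if the class is not convex.

Section 2 formulates the problem. Section 3 gives the design, the lower bound and the criteria. Section 4 contains two examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Necessary notations

The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\dagger$ denotes the pseudoinverse. The Jacobian $f'$ of a Lipschitz map exists almost everywhere (a.e.). Cubes have sides parallel to the axes, and $\langle\cdot\rangle_Q$ is the mean over a cube $Q$. By the divergence theorem, $\langle f'\rangle_Q$ is continuous under locally uniform convergence of Lipschitz maps.

### 2.2 System description and problem formulation

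Consider $r$ scalar equations of orders $m_1,\dots,m_r$. Stack the derivatives $x_i^{(0\sim m_i-1)}$ into $x\in\mathbb R^s$, where $s=\sum m_i$. The model of [1] with a time-invariant nonlinearity is

$$
\dot x=\Phi x+M\big(f(x)+B(y,t)u+D_1(y)d\big),\qquad y=Cx+D_2d. \tag{1}
$$

Here $u\in\mathbb R^r$ and $y\in\mathbb R^p$. The controllable pair $(\Phi,M)$ describes $r$ integrator chains, so $\|\Phi\|\le1$ and $\|M\|=1$. The fault $d(t)\in\mathbb R^q$, $q\ge1$, is any locally bounded measurable signal. The model is known to the designer.

**Assumption 1.** $B$ is continuous and invertible, $D_2$ has full column rank, and $D_1$ is continuous with values in a compact convex set $\mathcal D$.

**Assumption 2.** $f$ belongs to a class $\mathcal F$ of $\gamma$-Lipschitz maps $\mathbb R^s\to\mathbb R^r$ that is closed under locally uniform limits and under the *zooms*

$$
f\mapsto \rho^{-1}\big(f(a+\rho\,\cdot)-f(a)\big),\qquad a\in\mathbb R^s,\ \rho>0.
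$$

The class of all $\gamma$-Lipschitz maps is one example. Let $\mathcal J$ be the compact set of matrices $J$ for which $x\mapsto Jx$ belongs to $\mathcal F$. Letting $\rho\to0$ shows that $f'(a)\in\mathcal J$ wherever $f\in\mathcal F$ is differentiable.

A *controller* is any deterministic causal map from $y$ to $u$. The closed loop must have a solution on $[0,\infty)$ from every initial state, whenever either $d$ or $D_2^\dagger y$ is a prescribed locally bounded measurable signal.

**Definition 1.** Plant (1) is *compensable at rate* $\mu>0$ if there is a constant $c$ such that, for each $\rho>0$, some controller guarantees

$$
|x(t)|\le c\rho\exp(-\mu t) \tag{2}
$$

for every fault and every solution, on any interval $[0,t_1]$, with $|x(0)|\le\rho$. It is *compensable* if this holds at some positive rate.

**Remark 1.** The controller may depend on $\rho$ and may move a plant that starts at rest. Thus (2) is semiglobal exponential convergence and does not assert Lyapunov stability.

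Define

$$
G=D_2^\dagger C,\qquad C_0=C-D_2G,\qquad A(J,D)=\Phi+MJ-MDG.
$$

A *motion* of $J$ is a solution of $\dot E=A(J,D(t))E$ for some measurable $D(t)\in\mathcal D$. It is *hidden* if $C_0E\equiv0$. Let $N_J(t)$ be the supremum of $|E(t)|$ over hidden motions on $[0,t]$ with $|E(0)|\le1$. With $\ln0=-\infty$, put

$$
\mu_J=\sup_{t>0}\frac{-\ln N_J(t)}{t},\qquad \mu^*=\inf_{J\in\mathcal J}\mu_J. \tag{3}
$$

In (3) the fault gain may switch arbitrarily, but $J$ is constant.

Two known results will be needed.

**Lemma 1** (weak continuity of determinants; see [15]). If maps $F_n:\mathbb R^s\to\mathbb R^s$ have a common Lipschitz constant and converge locally uniformly to $F$, then $\langle\det F_n'\rangle_Q\to\langle\det F'\rangle_Q$ for every cube $Q$.

**Lemma 2** [17]. If $(A_0,M)$ is controllable and $Mv_0\ne0$, then $(A_0+MJ_0,Mv_0)$ is controllable for some $J_0$.

## 3 Active fault/disturbance compensation and its limits

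Assumptions 1 and 2 are in force in Sections 3.1–3.3 and in Theorem 2.

### 3.1 Probing reference design for FAS

**Lemma 3.** For all $T,b,\delta>0$ there is a constant $\Lambda$ with the following property. For each $f\in\mathcal F$ there are $J\in\mathcal J$ and smooth signals $Z,v$ on $[0,T]$, vanishing near both endpoints, such that $\dot Z=\Phi Z+Mv$, $|Z|\le\Lambda$, and

$$
\left|\int_0^t\big(f(Z+\xi+e)-f(Z+\xi)-Je\big)\,d\tau\right|\le\delta,\qquad 0\le t\le T, \tag{4}
$$

for all Lipschitz signals $\xi,e$ with $|\xi|,|e|,|\dot\xi|,|\dot e|\le b$.

*Proof.* Fix $\eta\in(0,1)$, to be chosen at the end.

*Step 1: choice of a cube.* We claim that there is an integer $n$ such that every $f\in\mathcal F$ has a cube $Q\subset[-1,1]^s$ of side at least $1/n$ with $\operatorname{dist}(\langle f'\rangle_Q,\mathcal J)\le\eta$.

Otherwise, take a counterexample $f_n$ for each $n$, normalized by $f_n(0)=0$. A subsequence converges locally uniformly to some $f_\infty\in\mathcal F$. Its mean Jacobian on every subcube has distance at least $\eta$ from $\mathcal J$. At an interior point $a$ of differentiability, however, the zooms of $f_\infty$ converge to $f_\infty'(a)\in\mathcal J$. So do the mean Jacobians on cubes shrinking to their center $a$. This contradiction proves the claim.

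Apply the claim to the zoom of $f$ at $0$ with scale $R=n/\eta$. This gives $J\in\mathcal J$ and a cube $Q\subset[-R,R]^s$, of side at least $1/\eta$, with $\|\langle f'\rangle_Q-J\|\le\eta$.

*Step 2: averaging in space.* Put

$$
H(a,\xi,e)=f(a+\xi+e)-f(a+\xi)-Je.
$$

This map is $2\gamma$-Lipschitz in each argument, and $|H|\le2\gamma b$ for $|e|\le b$.

The function $w\mapsto\langle f\rangle_{Q+w}$ has derivative $\langle f'\rangle_{Q+w}$. The symmetric difference of $Q$ and $Q+w$ has volume at most $2\sqrt s\,\eta|w|\operatorname{vol}Q$. Hence this derivative is within $\eta(1+2\sqrt s\,\gamma|w|)$ of $J$. Integrating from $\xi$ to $\xi+e$ gives

$$
|\langle H(\cdot,\xi,e)\rangle_Q|\le b\eta(1+4\sqrt s\,\gamma b),\qquad |\xi|,|e|\le b.
$$

Divide $Q$ into $l$ congruent cubes of diameter at most $\eta$, with $l$ depending only on $R,\eta,s$. Their centers $a_j$ satisfy

$$
\Big|\frac1l\sum_{j=1}^lH(a_j,\xi,e)\Big|\le b\eta(1+4\sqrt s\,\gamma b)+2\gamma\eta. \tag{5}
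$$

*Step 3: realization in time.* Choose $h\le\eta$ such that $T/h$ is an integer and $(\exp(h)-1)\sqrt sR\le\eta$. Divide $[0,T]$ into sweeps of length $h$, and each sweep $[t_0,t_0+h]$ into $l$ equal slots.

The curve $\exp(\Phi(t-t_0))a_j$ is the stack of derivatives of an $\mathbb R^r$-valued polynomial. On slot $j$, multiply this polynomial by a smooth cutoff that is supported inside the slot and equals one on a subinterval of relative length $1-\eta$. Call the resulting signal $z$. Let $Z$ be its stack of derivatives, and put $v_i=z_i^{(m_i)}$.

Then $\dot Z=\Phi Z+Mv$. The cutoffs do not depend on $f$ and $|a_j|\le\sqrt sR$, so $|Z|\le\Lambda$ uniformly in $f$. On the subinterval where the $j$th cutoff equals one, $|Z-a_j|\le\eta$.

Consider the mean of $H(Z,\xi,e)$ over a sweep. Freezing $\xi,e$ at $t_0$ changes it by at most $4\gamma b\eta$. Replacing $Z$ by $a_j$ on slot $j$ changes it by at most $2\gamma\eta+4\gamma b\eta$. The remaining mean is bounded by (5). An incomplete sweep contributes at most $2\gamma b\eta$ to the integral. Thus the left side of (4) is at most $\eta$ times a constant depending only on $T,b,\gamma,s$, and a small $\eta$ gives (4). ∎

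### 3.2 Nonlinear observer design

Put $\ell=2\gamma+\max_{\mathcal J\times\mathcal D}\|A(J,D)\|$. The next lemma turns decay of the hidden motions into an inequality for all motions.

**Lemma 4.** Let $0<\mu<\mu^*$. For every sufficiently large $T$ there is $\kappa>0$ such that every motion of every $J\in\mathcal J$ satisfies

$$
|E(T)|^2\le\theta^2\Big(|E(0)|^2+\kappa^{-1}\int_0^T|C_0E|^2dt\Big),\qquad \theta=\tfrac12\exp(-\mu T). \tag{6}
$$

*Proof.* On a fixed interval, the pairs $(J,E)$ with $E$ a motion of $J$ and $|E(0)|\le1$ form a compact set under uniform convergence. This follows from the Arzelà–Ascoli theorem and the weak-star compactness of the signals with values in the compact convex set $\mathcal D$. Hence $N_J(t)$ is upper semicontinuous in $J$. Also,

$$
N_J(t+t')\le N_J(t)N_J(t'),\qquad N_J(t)\le\exp(\ell t).
$$

Fix $\mu'\in(\mu,\mu^*)$. Each $J$ has a time $t_J$ with $N_J(t_J)<\exp(-\mu't_J)$, and this inequality persists near $J$ with the same time. A finite cover of $\mathcal J$ and the two inequalities above give $N_J(t)\le c_0\exp(-\mu't)$ for all $J$ and $t$. Take $T$ so large that $c_0\exp(-\mu'T)<\theta$.

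The pairs with $|E(0)|=1$ and $|E(T)|\ge\theta$ form a compact set containing no hidden motion. On this set, $\int_0^T|C_0E|^2dt\ge m$ for some $m>0$. Since $|E(T)|\le\exp(\ell T)$, the choice $\kappa=m\theta^2\exp(-2\ell T)$ gives (6) whenever $|E(0)|=1$. Scaling gives the general case. ∎

Fix such $T$ and $\kappa$, and let $J_k\in\mathcal J$ be given. On the period $I_k=[kT,(k+1)T)$, the observer is

$$
\left\{
\begin{aligned}
\dot{\hat x}&=\Phi\hat x+M\big(f(\hat x)+B(y,t)u+D_1(y)\hat d\big),\qquad \hat d=D_2^\dagger(y-C\hat x),\\
\dot\Psi&=A(J_k,D_1(y))\Psi,\qquad \dot W=\Psi^{\mathrm T}C_0^{\mathrm T}C_0\Psi,\\
\dot\sigma&=\Psi^{\mathrm T}C_0^{\mathrm T}(y-C\hat x-D_2\hat d).
\end{aligned}\right. \tag{7}
$$

Initially $\hat x=0$. Each period starts with $\Psi=I$, $W=\kappa I$, $\sigma=0$, and ends with the regularized least-squares update

$$
\hat x\leftarrow\hat x+\Psi W^{-1}\sigma. \tag{8}
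$$

Let $e=x-\hat x$. Then $d-\hat d=-Ge$, the residual $y-C\hat x-D_2\hat d$ equals $C_0e$, and

$$
\dot e=A(J_k,D_1(y))e+Mw,\qquad w=f(\hat x+e)-f(\hat x)-J_ke. \tag{9}
$$

In particular, $|\dot e|\le\ell|e|$, however large the input or the fault is. Write $e_k=e(kT)$ for the value after the update, and put

$$
\omega_k=\sup_{t\in I_k}\Big|\int_{kT}^tw\,d\tau\Big|,\qquad c_1=\exp(\ell T)+\kappa^{-1}T\|C_0\|^2\exp(3\ell T).
$$

**Lemma 5.** The jump (8) and $e_{k+1}$ both have norm at most $c_1|e_k|$. Moreover,

$$
|e_{k+1}|\le\theta|e_k|+c_1\omega_k. \tag{10}
$$

*Proof.* The first claim follows from $|e|\le\exp(\ell T)|e_k|$, $\|\Psi\|\le\exp(\ell T)$ and $\|W^{-1}\|\le\kappa^{-1}$.

Write $e=\Psi e_k+\Delta$ on $I_k$. The integral form of (9) and Gronwall's inequality give $|\Delta|\le\exp(\ell T)\omega_k$. Denote values at the end of the period by a bar. Then

$$
\bar\sigma=(\bar W-\kappa I)e_k+\int_{I_k}\Psi^{\mathrm T}C_0^{\mathrm T}C_0\Delta\,dt.
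$$

With $E_0=\kappa\bar W^{-1}e_k$, it follows that

$$
e_{k+1}=\bar\Psi E_0+\bar\Delta-\bar\Psi\bar W^{-1}\int_{I_k}\Psi^{\mathrm T}C_0^{\mathrm T}C_0\Delta\,dt.
$$

The last two terms have total norm at most $c_1\omega_k$. Applying (6) to the motion $\Psi E_0$ gives

$$
|\bar\Psi E_0|^2\le\theta^2\kappa^{-1}E_0^{\mathrm T}\bar WE_0=\theta^2\kappa\,e_k^{\mathrm T}\bar W^{-1}e_k\le\theta^2|e_k|^2.
$$

This proves (10). ∎

### 3.3 Observer-based control with active compensation

We add the probing reference to the control law of [1]:

$$
u=-B^{-1}(y,t)\big(K(\hat x-Z)-v+f(\hat x)+D_1(y)\hat d\big). \tag{11}
$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<\mu<\mu^*$.

(i) There is a constant $c$ such that, for every admissible $f,D_1$ and every $\rho>0$, a controller (7), (8), (11) guarantees

$$
|x(t)|+|x(t)-\hat x(t)|+|d(t)-\hat d(t)|\le c\rho\exp(-\mu t)
$$

for all $|x(0)|\le\rho$ and all faults.

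(ii) If an unbounded reference is allowed, one such controller makes $x-\hat x$, $d-\hat d$ and $x-Z$ decay at rate $\mu$ for every initial state and every fault. In particular, $x(kT)\to0$.

*Proof.* Choose $K$ so that the eigenvalues of $\Phi-MK$ have real parts less than $-\mu$. Choose $T$ large enough for Lemma 4 and for $\|\exp((\Phi-MK)T)\|\le\theta$.

Within each period, $\xi=\hat x-Z$ satisfies $\dot\xi=(\Phi-MK)\xi$. Equation (9) is a Carathéodory equation of linear growth, whether $d$ or $D_2^\dagger y$ is prescribed. Solutions therefore exist for all time. The references below vanish near every $kT$, so Lemma 5 gives, for $\xi_k=\xi(kT)$,

$$
\xi_0=0,\qquad |\xi_{k+1}|\le\theta|\xi_k|+c_1|e_k|. \tag{12}
$$

(i) Put $\rho_k=(2\theta)^k\rho$. We prove by induction that

$$
|e_k|\le\rho_k,\qquad |\xi_k|\le(c_1/\theta)\rho_k. \tag{13}
$$

These bounds hold for $k=0$. They imply $|\xi|,|e|,|\dot\xi|,|\dot e|\le b\rho_k$ on $I_k$, where $b$ depends only on $\ell,T,\Phi-MK,c_1,\theta$. In particular, $b$ is fixed before the reference is chosen.

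Apply Lemma 3, with this $b$ and $\delta=\theta/c_1$, to the zoom of $f$ at $0$ with scale $\rho_k$. Denote the result by $J_k,Z_k,v_k$, and use

$$
Z(t)=\rho_kZ_k(t-kT),\qquad v(t)=\rho_kv_k(t-kT),\qquad t\in I_k.
$$

Then (4) gives $\omega_k\le\delta\rho_k$. By (10) and (12),

$$
|e_{k+1}|\le2\theta\rho_k=\rho_{k+1},\qquad |\xi_{k+1}|\le2c_1\rho_k=(c_1/\theta)\rho_{k+1}.
$$

This proves (13). On $I_k$ we now have $|x|=|Z+\xi+e|\le(\Lambda+2b)\rho_k$ and $|d-\hat d|\le\|G\|b\rho_k$. Since $\rho_k\le\exp(\mu T)\rho\exp(-\mu t)$ there, the claim follows.

(ii) On $I_k$, apply Lemma 3 to $f$ itself with $b=(k+1)!$ and $\delta=(2\theta)^k$. Lemma 5 and (12) give $|e_k|+|\xi_k|\le(2c_1)^k|x(0)|$. Hence the bounds required in Lemma 3 hold for all large $k$, and then

$$
|e_{k+1}|\le\theta|e_k|+c_1(2\theta)^k.
$$

Thus $e_k=O((2\theta)^k)$, and (12) gives the same bound for $\xi_k$. Growth within a period is bounded by a fixed factor, and $Z(kT)=0$. ∎

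### 3.4 Matching lower bound and exact criteria

**Theorem 2.** There is a continuous $D_1:\mathbb R^p\to\mathcal D$ such that, for every $J\in\mathcal J$, the plant with $f(x)=Jx$ is not compensable at any rate $\mu>\mu_J$. Hence no rate above $\mu^*$ can be guaranteed for all plants satisfying Assumptions 1 and 2.

*Proof.* Choose a continuous $\psi:\mathbb R\to\mathcal D$ with $\psi([0,1])=\mathcal D$, for example a space-filling curve followed by the projection onto $\mathcal D$. Put $D_1(y)=\psi((D_2^\dagger y)_1)$. Suppose that a controller satisfies (2) with $\rho=1$.

Let $E$ be a hidden motion of $J$ on $[0,t_1]$, with signal $D(t)$ and $|E(0)|\le1$. Prescribe the first entry of $D_2^\dagger y$ to be the least preimage of $D(t)$ in $[0,1]$, and the other entries to be zero. This signal is measurable, because the least preimage is lower semicontinuous in $D$. Let $(x,u,y,d)$ be a resulting closed-loop solution with $x(0)=0$.

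Since $D_1(y)=D(t)$ and $CE-D_2GE=0$, the signals $(x+E,u,y,d-GE)$ also solve the closed loop on $[0,t_1]$. Applying (2) to both solutions and taking the supremum over $E$ gives

$$
\exp(-\mu_Jt_1)\le N_J(t_1)\le2c\exp(-\mu t_1).
$$

Letting $t_1\to\infty$ yields $\mu\le\mu_J$. ∎

Now let $D_1$ be constant, take $\mathcal D=\{D_1\}$, and put $A_0=A(0,D_1)$. The *zeros of $J$* are the unobservable eigenvalues of $(C_0,A_0+MJ)$. They are the invariant zeros from $d$ to $y$ of the plant with $f(x)=Jx$. Following the notion of a real stability radius [16], define

$$
\gamma^*=\inf\{\|J\|:\ J\in\mathbb R^{r\times s}\text{ has a zero with }\operatorname{Re}\lambda\ge0\},\qquad \inf\emptyset=\infty.
$$

**Corollary 1.** Under Assumption 1 with constant $D_1$, all plants (1) with a $\gamma$-Lipschitz $f$ are compensable if and only if $\gamma<\gamma^*$.

*Proof.* The hidden motions are the solutions in the unobservable subspace. By the spectral radius formula, $-\mu_J$ is the largest real part of a zero of $J$, with $\mu_J=\infty$ if there is none. The pairs $(J,\lambda)$ with $\|J\|\le\gamma$ and $\lambda$ a zero of $J$ form a compact set for every $\gamma$. Thus $\gamma<\gamma^*$ implies $\mu^*>0$, while $\gamma\ge\gamma^*$ implies $\mu_J\le0$ for some $\|J\|\le\gamma$. Apply Theorems 1 and 2. ∎

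If $p=q$, then $C_0=0$, and the zeros of $J$ are the roots of the *zero polynomial*

$$
\chi_J(\lambda)=\det(\lambda I-A_0-MJ).
$$

The fault $d=-Gx$ then forces $y\equiv0$, so any controller produces a fixed input $u(t)$. Every solution of

$$
\dot x=A_0x+M\big(f(x)+B(0,t)u(t)\big) \tag{14}
$$

is therefore a closed-loop solution for some fault. The next criterion places no restriction on the size of the Lipschitz constant.

**Theorem 3.** Let Assumption 1 hold with $p=q$ and constant $D_1$. Let $\mathcal P$ be a nonempty compact set of real monic polynomials of degree $s$. The following are equivalent.

(a) Every plant (1) with $f$ globally Lipschitz and $\chi_{f'(x)}\in\mathcal P$ a.e. is compensable.

(b) Every polynomial in the convex hull $\operatorname{conv}\mathcal P$ is Hurwitz.

*Proof.* Assume (b). Given a plant with Lipschitz constant $\gamma$, let $\mathcal F$ consist of all $\gamma$-Lipschitz maps with $\chi_{f'(x)}\in\operatorname{conv}\mathcal P$ a.e. This class is closed under zooms.

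For real $\lambda$, the value $\chi_{f'(x)}(\lambda)$ is the Jacobian determinant of $x\mapsto\lambda x-A_0x-Mf(x)$. By Lemma 1 and interpolation in $\lambda$, the polynomial $\langle\chi_{f'}\rangle_Q$ is continuous under locally uniform limits of members of $\mathcal F$. For such a limit, all these means lie in the compact convex set $\operatorname{conv}\mathcal P$. Lebesgue's differentiation theorem then shows that the limit belongs to $\mathcal F$. Thus Assumption 2 holds. By (b) and compactness, $\mu^*>0$, and Theorem 1 gives (a).

Conversely, suppose that a convex combination $\bar\chi=\sum\beta_i\chi_i$, with $\chi_i\in\mathcal P$ and $\beta_i>0$, is not Hurwitz. Take a unit vector $v_0$ and a matrix $J_0$ as in Lemma 2. By single-input pole assignment, $h\mapsto\chi_{J_0+v_0h^{\mathrm T}}$ is an affine bijection from $\mathbb R^s$ onto the monic polynomials of degree $s$. Hence there are $\bar J$ and vectors $h_i$ with

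$$
\chi_{\bar J}=\bar\chi,\qquad \chi_{\bar J+v_0h_i^{\mathrm T}}=\chi_i,\qquad \sum\beta_ih_i=0.
$$

The pyramid construction of [18] gives a Lipschitz function $\phi:\mathbb R^s\to[0,1]$ whose gradient lies in $\{h_i\}$ a.e., as follows. Let $V$ be the span of the $h_i$; if $V=\{0\}$, take $\phi=0$. On $V$, the function

$$
\phi_0(x)=\max\{0,\,1+\min_ih_i^{\mathrm T}x\}
$$

takes values in $[0,1]$, and its support $S$ is a bounded polytope because $\sum\beta_ih_i=0$. By Vitali's theorem, countably many disjoint sets $a_j+\varrho_jS$, with $0<\varrho_j\le1$, cover almost all of $V$. Take $\sup_j\varrho_j\phi_0((x-a_j)/\varrho_j)$ and compose it with the orthogonal projection onto $V$.

The map $f(x)=\bar Jx+v_0\phi(x)$ satisfies the hypothesis of (a). The difference of two solutions of (14) obeys $\dot E=(A_0+M\bar J)E+Mw$ with $|w|\le1$. Suppose that (2) holds, and start the two solutions at $\rho E_0$ and $0$, where $|E_0|=1$. Dividing by $\rho$ and letting $\rho\to\infty$ at fixed $t$ gives

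$$
\|\exp((A_0+M\bar J)t)\|\le2c\exp(-\mu t).
$$

This contradicts the choice of $\bar\chi$. ∎

**Remark 2.** If $\mathcal P$ is a box of coefficients, (b) reduces to Kharitonov's four polynomials [19]. The proof also gives an open-loop result. For $m_i=1$, $B=C=D_2=I$ and $D_1=0$, the input (11) does not depend on $y$. Thus a single input steers any given ball of states of $\dot x=f(x)+u$ exponentially to the origin, provided $f$ is globally Lipschitz and the characteristic polynomials of $f'$ lie in a compact convex Hurwitz set. Without an input, stability of all linearizations does not imply convergence, as the counterexamples to the Kalman and Markus–Yamabe conjectures show [20].

## 4 Illustrative examples

### 4.1 Unbounded improvement for three coupled oscillators

Let $z\in\mathbb R^3$, $x=(z,\dot z)$, $\Omega=\operatorname{diag}(1,2,3)$ and $0<\varepsilon\le1$. Consider

$$
\ddot z=f(x)+u+\varepsilon^2d,\qquad y=\Omega^2z+2\dot z+d. \tag{15}
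$$

**Theorem 4.** There are constants $c_2,c_3>0$, independent of $\varepsilon$, such that (15) has $\gamma^*\ge c_2\varepsilon^2$, while some smooth $f$ with $f(0)=0$ and Lipschitz constant at most $c_3\varepsilon^3$ has the following properties.

(i) For some initial state and fault, $u\equiv0$ and $y\equiv0$ while $x$ grows exponentially.

(ii) Under every controller, some initial state and fault make $x$ unbounded.

*Proof.* *The radius.* Write $Jx=\varepsilon^2(P_1z+P_2\dot z)$ with $\|J\|\le c_2\varepsilon^2$. Its motions satisfy

$$
\ddot z+\varepsilon^2(2I-P_2)\dot z+\varepsilon^2(\Omega^2-P_1)z=0.
$$

The eigenvalues of $\Omega^2$ are simple and positive. For a small absolute constant $c_2\le1/2$, we therefore have $\Omega^2-P_1=S\Sigma S^{-1}$, with $\Sigma$ positive diagonal, $S$ real and $\|S\|\|S^{-1}\|\le2$. Hence $\|S^{-1}P_2S\|\le1$. For $\tilde z=S^{-1}z$, the energy $|\dot{\tilde z}|^2+\varepsilon^2\tilde z^{\mathrm T}\Sigma\tilde z$ has derivative at most $-2\varepsilon^2|\dot{\tilde z}|^2$. LaSalle's principle gives asymptotic stability, so $\gamma^*\ge c_2\varepsilon^2$.

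*The nonlinearity.* Let $\Gamma(\tau)=(\cos\tau,\sin2\tau,\sin3\tau)$, so that $\Gamma''=-\Omega^2\Gamma$. Its radial projection to the unit sphere is a smooth embedded circle. Indeed, where $\cos\tau\ne0$, the ray determines the sign of $\cos\tau$ and the ratio $\Gamma_2/\Gamma_1=2\sin\tau$, which has nonzero derivative. At $\tau=\pm\pi/2$, we have $\Gamma=(0,0,\mp1)$ and $\Gamma_1'\ne0$.

Extend $\Gamma'/|\Gamma|$ smoothly from this circle to the sphere, and then homogeneously with degree one. Cut the result off inside $|z|<\frac12\min|\Gamma|$ so that it vanishes near the origin. This gives a smooth, globally Lipschitz map $g$, independent of $\varepsilon$, with $g(\Gamma)=\Gamma'$. Put

$$
f(x)=4\varepsilon^3g(z)+3\varepsilon^4z.
$$

*Property (i).* Direct differentiation shows that $z_*(t)=\exp(\varepsilon^2t)\Gamma(\varepsilon t)$ satisfies

$$
\ddot z_*+2\varepsilon^2\dot z_*+\varepsilon^2\Omega^2z_*=\exp(\varepsilon^2t)(4\varepsilon^3\Gamma'+3\varepsilon^4\Gamma)=f(x_*),
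$$

where $x_*=(z_*,\dot z_*)$. This is (15) with $u=0$ and $y=0$.

*Property (ii).* Fix a controller and consider (14). We may assume that it has a bounded solution $x_0(t)$, since otherwise there is nothing to prove. Put $\alpha=\varepsilon^2$. The function $\pi(t)=\exp(-\alpha t)x_*(t)$ is periodic and never zero. We seek another solution of the form

$$
x=x_0+\exp(\alpha t)(\pi+\zeta).
$$

For large $t$ and small $\zeta$, homogeneity turns (14) into $\dot\zeta=A_1(t)\zeta+R(t,\zeta)$, where

$$
\begin{aligned}
A_1&=A_0-\alpha I+Mf'(\pi),\\
R&=M\big[f(\pi+\zeta+\exp(-\alpha t)x_0)-f(\pi)-f'(\pi)\zeta-\exp(-\alpha t)f(x_0)\big].
\end{aligned}
$$

Here $R(t,0)=O(\exp(-\alpha t))$ and $\partial_\zeta R=O(|\zeta|+\exp(-\alpha t))$.

Choose $\nu\in(0,\alpha)$ so that the periodic matrix $A_1+\nu I$ has no Floquet multiplier on the unit circle. It then has an exponential dichotomy [21]. Its Green function gives a bounded solution operator for $\dot\zeta=A_1\zeta+h(t)$ in the norm $\sup_{t\ge t_0}\exp(\nu t)|\cdot|$, with a bound independent of $t_0$.

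Compose this operator with $R$. On the unit ball, the composition has Lipschitz constant $O(\exp(-\nu t_0))$, and the image of $0$ has norm $O(\exp(-(\alpha-\nu)t_0))$. For large $t_0$ it is a contraction of the ball. Its fixed point satisfies $\zeta\to0$, so the corresponding $x$ is unbounded. Since $f$ is globally Lipschitz, $x$ extends back to $t=0$. ∎

By (i), this plant has no observer that converges for every input and fault, because $x_*$ and the zero solution produce the same data. In particular, the LMI of [1] is infeasible at its Lipschitz constant. A controller that answers $y\equiv0$ with $u\equiv0$ also fails, and (ii) excludes every globally convergent controller. Corollary 1 nevertheless covers all Lipschitz constants below $c_2\varepsilon^2$. The improvement factor is at least $c_2/(c_3\varepsilon)$, which is unbounded with six states.

**Remark 3.** Time invariance is essential. The time-varying linear nonlinearity $f'(x_*(t))x$ also has Lipschitz constant at most $c_3\varepsilon^3$. By Euler's identity, $x_*$ solves its version of (14) with $u=0$. Any multiple of $x_*$ can be added to a solution with $y\equiv0$, so this plant cannot be compensated on any ball.

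### 4.2 Comparison for the Ball and Beam structure

The Ball and Beam model in [1] has the structure

$$
z^{(4)}=f(x)+Bu+D_1(y)d,\qquad y=(z+0.1d,\ \ddot z).
$$

Let $\mathcal D=[D_-,D_+]$ with $D_->0$, and let $\mathcal F$ contain all $\gamma$-Lipschitz maps. The comparison concerns this class, since the physical nonlinearity is only locally Lipschitz.

A hidden motion of $J=(J_1,\dots,J_4)$ has $z=\beta_0+\beta_1t$ and $(10D(t)-J_1)z=J_2\beta_1$. If $\gamma<10D_-$, then

$$
|z(t)|\le\frac{\gamma|\beta_1|}{10D_--\gamma}.
$$

On an interval longer than $2\gamma/(10D_--\gamma)$, this forces $\beta_1=0$ and then $z=0$. Thus $\mu^*=\infty$. If $\gamma\ge10D_-$, then $J=(10D_-,0,0,0)$ has a nonzero constant hidden motion. The exact condition is therefore $\gamma<10D_-$, at every rate.

Now suppose that the LMI of [1, Theorem 1] holds at the value $D_1=D_-$ with rate $\mu_e$. Put

$$
\mathsf E=\begin{bmatrix}I&0\\0&0\end{bmatrix},\quad
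\tilde P=\begin{bmatrix}\Phi&MD_-\\0&0\end{bmatrix},\quad
\tilde M=\begin{bmatrix}M\\0\end{bmatrix},\quad
\tilde C=[C\ \ D_2].
$$

The LMI supplies $P_e>0$, $\eta>0$ and matrices $\mathsf T,\mathsf N,\mathsf L$ with $\mathsf{TE}+\mathsf N\tilde C=I$. Along $\dot{\tilde e}=(\mathsf T\tilde P-\mathsf L\tilde C)\tilde e+\mathsf T\tilde Mw$, the function $V=\tilde e^{\mathrm T}P_e\tilde e$ satisfies

$$
\dot V+2\mu_eV\le\eta\big(|w|^2-\gamma^2|E|^2\big), \tag{16}
$$

where $E$ consists of the first four entries of $\tilde e$.

Take $z=t+1/(2\mu_e)$, $\tilde e=(z,1,0,0,-10z)$ and $w=10D_-z$. Then $\tilde C\tilde e=0$ and $\mathsf E\dot{\tilde e}=\tilde P\tilde e+\tilde Mw$, so the error equation holds for every admissible $\mathsf T,\mathsf N,\mathsf L$. Multiplying (16) by $\exp(2\mu_et)$ and integrating over $(-\infty,0]$ gives

$$
0<V(0)\le\frac{\eta}{8\mu_e^3}\big(100D_-^2-\gamma^2(1+4\mu_e^2)\big).
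$$

Hence the LMI requires

$$
\gamma<\frac{10D_-}{\sqrt{1+4\mu_e^2}}.
$$

At the rate $\mu_e=8$ used in [1], the exact semiglobal threshold is more than sixteen times this bound. The ratio tends to infinity with the rate.

## 5 Conclusion

For FASs satisfying Assumptions 1 and 2, linear nonlinearities determine the supremum of the guaranteed semiglobal compensation rates. For a constant fault gain, this gives an exact Lipschitz threshold and, when $p=q$, an exact test on zero polynomials. The threshold can exceed that of every global design by an unbounded factor.

The construction assumes an exact model and no measurement noise, and its probing input can be very large and fast. The least input effort that attains a given rate, and whether the boundary rate $\mu^*$ is attained, remain open.
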